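# Minimal splittings for quadratically constrained quadratic programs with arbitrary sparsity patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonconvex quadratically constrained quadratic program can be relaxed by splitting each of its matrices into a positive semidefinite part and a sparse part, and lifting only the latter. The undominated splittings are those whose semidefinite part is minimal in the Loewner order. Burer, Kim and Kojima computed such a splitting, without solving a semidefinite program, when the sparsity pattern consists of disjoint blocks. We do so for every symmetric pattern that contains the diagonal, chordal or not. For matrices of order $n$, our algorithm is exact and takes $O(n^3)$ arithmetic operations, or $O(n^{2.62})$ with fast matrix multiplication. It needs no eigenvalues or square roots. We also prove that arithmetic operations suffice to reach a minimal matrix below every prescribed feasible one if and only if the pattern is chordal, in which case $O(n^3)$ operations are again enough. All bounds count operations on real numbers, not bit operations.

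**Keywords** Nonconvex quadratic programming · Semidefinite programming · Difference of convex · Loewner order · Chordal graph

## 1 Introduction

Bounds for nonconvex quadratically constrained quadratic programs (QCQPs) often come from semidefinite programming (SDP) relaxations, which lift all products of variables and so become costly as the dimension grows. A cheaper approach lifts only some products. Each quadratic form is split into a convex part, which stays in the original variables, and a sparse part, which is linearized. The relaxation gets stronger as the matrix of the convex part decreases in the Loewner order, so one wants this matrix to be minimal.

Burer, Kim and Kojima [6] showed how to compute a minimal matrix without solving an SDP when the lifted products form disjoint diagonal blocks. They suggested overlapping blocks with a chordal structure as a next step. We know of no comparable procedure in the literature for general patterns.

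In this paper, we let the lifted products be the squares together with the edges of an arbitrary graph. Our main result, Theorem 1, computes a minimal matrix for every graph in $O(n^3)$ arithmetic operations. The method of [6] starts from a feasible matrix and lowers it on one clique at a time. We instead build the matrix from scratch, one *stable set* at a time. A change of method is necessary. Theorem 2 shows that descent from a given matrix can always be completed by arithmetic operations exactly when the graph is chordal. Moreover, for general graphs, merely recognizing a minimal matrix is as hard as homogeneous SDP feasibility (Proposition 4).

The results have limits. We do not bound the bit length of the numbers that arise. For a nonchordal graph, the matrix we compute cannot be improved uniformly, but we do not compare its bound with those of other minimal matrices. We report no numerical experiments.

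### 1.1 Notation

Let $[n]:=\{1,\dots,n\}$, and let $\mathbb S^n$ be the real symmetric matrices of order $n$. The symbols $\succeq$ and $\succ$ refer to the Loewner order, $\bullet$ is the trace inner product, and $e_i$ is a coordinate vector. We write $M_{ST}$ for a submatrix, with a dot standing for all indices. A vector is *supported on* $S$ if it vanishes outside $S$, and a matrix is supported on $S$ if it vanishes outside $S\times S$.

Throughout, $G$ is a simple graph on $[n]$, $G[W]$ is the subgraph induced by $W$, and $\chi(G)$ is the chromatic number. A set of vertices is *stable* if it contains no edge. A graph is *chordal* if it has no induced cycle of length four or more. A matrix $D\in\mathbb S^n$ is *$G$-sparse* if $D_{ij}=0$ for all distinct nonadjacent $i,j$.

An algorithm is *rational* if it uses only $+,-,\times,\div$ and comparisons, applied to its input and to rational constants. Such an algorithm maps rational input to rational output.

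## 2 The problem and existing techniques

Consider the QCQP

$$
\begin{array}{ll}
\text{minimize} & x^TA_0x+a_0^Tx\\
\text{subject to} & x^TA_ix+a_i^Tx+\alpha_i\le 0\quad(i=1,\dots,m)\\
& x\in[0,1]^n .
\end{array}\tag{1}
$$

For $A\in\mathbb S^n$, define

$$
\mathcal F_G(A):=\{B\succeq O:\ A-B\text{ is }G\text{-sparse}\}.
$$

A member of this set must agree with $A$ at the nonadjacent pairs. Its diagonal and its entries on the edges are unrestricted. For $B\in\mathcal F_G(A)$, the function

$$
\varphi_B(x,X):=(A-B)\bullet X+x^TBx
$$

is convex and equals $x^TAx$ when $X=xx^T$. Replacing each quadratic form in (1) by such a function, and imposing $\operatorname{diag}(X)\le x$ and $X\succeq xx^T$, gives a convex relaxation.

Apart from the constraint $X\succeq xx^T$, only the diagonal and edge entries of $X$ occur. For chordal $G$, that constraint can be imposed clique by clique without changing the bound [9]. For any $G$, it can be expressed by linear inequalities in $x$ and those entries. Günlük et al. [11] use this fact to avoid the extra variables of a chordal extension.

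For $B,B'\in\mathcal F_G(A)$, we have

$$
\varphi_{B'}(x,X)-\varphi_B(x,X)=(B-B')\bullet(X-xx^T).
$$

Hence $\varphi_{B'}\ge\varphi_B$ throughout the region $X\succeq xx^T$ if and only if $B'\preceq B$; compare [6, Proposition 4]. We call $B\in\mathcal F_G(A)$ *minimal* if no other member is $\preceq B$. Equivalently,

$$
O\preceq D\preceq B\ \text{ and }\ D\text{ is }G\text{-sparse}\quad\Longrightarrow\quad D=O. \tag{2}
$$

Given cliques $C_1,\dots,C_r$ and $B^0\in\mathcal F_G(A)$, let $B^k$ be the least element, in the Loewner order, of

$$
\{M:\ O\preceq M\preceq B^{k-1},\ \ B^{k-1}-M\text{ is supported on }C_k\}\qquad(k=1,\dots,r).
$$

This element exists [6, Proposition 6] and is an instance of the shorted operator [3]. We call the procedure the *sweep*. Theorem 1 of [6] states that $B^r$ is minimal when $G$ is the disjoint union of the cliques $C_1,\dots,C_r$. Each step multiplies dense matrices, so a direct count gives $O(rn^3)$ operations.

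Several other works are related. Bomze and Locatelli [5] study undominated difference-of-convex decompositions of quadratic functions, Ahmadi and Hall [2] obtain undominated decompositions of polynomials by optimization, and Dong [8] selects diagonal perturbations adaptively. Humeniuk et al. [12] compute minimal Loewner upper bounds of finitely many matrices by rank-one descent, with no sparsity constraint.

Gross and Sullivant [10] use a coloring of $G$ to bound its weak maximum likelihood threshold by $\chi(G)$. In our terms, they choose $\chi(G)$ vectors that no nonzero $G$-sparse positive semidefinite matrix annihilates. Our certificate of minimality rests on the same observation about stable sets. The difficulty here is that the vectors cannot be chosen freely: they must be null vectors of a positive semidefinite matrix with prescribed entries.

## 3 Minimal elements for every pattern

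### 3.1 A simple case

Let $G$ be the cycle $1,2,3,4,5$, and let $A$ have ones at the nonadjacent pairs $13,14,24,25,35$ and zeros elsewhere. We begin by making $e_1-e_3$, which is supported on a stable set, a null vector of $B$. Rows 1 and 3 must then agree.

Set $B_{11}=B_{33}=1$ and $B_{12}=B_{23}=0$. The entry $B_{14}=1$ is prescribed, but $B_{34}$ lies on an edge and can be set to 1. Likewise we set $B_{15}=B_{35}=1$. Both rows now equal $g^T:=(1,0,1,1,1)$. Subtracting $gg^T$ leaves a problem of the same kind on $\{2,4,5\}$. Repeating the step with the stable set $\{2,4\}$ gives

$$
B=gg^T+hh^T,\qquad h^T:=(0,1,0,1,1).
$$

To check (2), note that $B$ annihilates $e_1-e_3$, $e_1+e_2-e_4$ and $e_5-e_1-e_2$. The first vector forces $D_{11}+D_{33}=0$, so rows 1 and 3 of $D$ vanish. The second then forces $D_{22}+D_{44}=0$, and the third forces $D_{55}=0$.

In general, the null vector must meet two requirements. The block on its support must be positive semidefinite, although the prescribed entries have arbitrary signs. Also, each row outside the support must be orthogonal to the vector, or contain a free entry that can make it so. The next subsection meets both requirements.

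### 3.2 A null vector on a stable set

---
**Algorithm 1** Create a null vector supported on a stable set

**Input:** a graph $G$ on $[n]$ and $A\in\mathbb S^n$.
**Output:** $V\subseteq[n]$, $z\in\mathbb R^n$ and $M\in\mathbb S^n$.

1. Set $V:=\{1\}$, $z:=e_1$ and $\mu:=1$.
2. While some $v\notin V$ has no neighbor in $V$ and satisfies $\sigma:=(Az)_v\ne0$, compute
$$\beta:=\sum_{i\in V}(A_{vi}z_i)^2,\qquad \tau:=\frac{\mu}{\sigma^2+5\beta},$$
and then set $z_v:=-\tau\sigma$, $\ \mu:=\tau\sigma^2/2$ and $V:=V\cup\{v\}$.
3. Set $s:=Az$ and $M:=A$. For each $i\in V$, set $M_{ii}:=A_{ii}-s_i/z_i$.
4. For each $w\notin V$ with $s_w\ne0$, choose a neighbor $u\in V$ of $w$, and set both $M_{wu}$ and $M_{uw}$ to $A_{wu}-s_w/z_u$.

---

The neighbor in step 4 exists because the loop in step 2 has ended. For the current $V$ and $z$, define the quadratic form

$$
\ell(y):=-\sum_{i<j,\ i,j\in V}A_{ij}z_iz_j(y_i-y_j)^2\qquad(y\in\mathbb R^V).
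$$

Its weights may have either sign. The choice of $\tau$ keeps it nonnegative nonetheless.

**Lemma 1** *Initially and after each pass through step 2, we have $\mu>0$, $z_i\neq0$ exactly for $i\in V$, and*

$$
\ell(y)\ge\mu\sum_{i\in V}y_i^2\qquad\text{whenever } y_1=0. \tag{3}
$$

*Proof* The first two claims follow from $\sigma\neq0$ and $\tau>0$. Initially both sides of (3) are zero.

Consider a pass that adds $v$, with $V$ and $\mu$ denoting the values before the pass. Put $c_i:=A_{vi}z_i$ for $i\in V$, so that $\sigma=\sum c_i$ and $\beta=\sum c_i^2$. Put $Y:=\sum_{i\in V}y_i^2$. The pass adds to $\ell(y)$ the quantity $\tau q$, where

$$
q:=\sigma\sum_{i\in V}c_i(y_i-y_v)^2=\sum_{i\in V}\sigma c_iy_i^2-2\sigma y_v\sum_{i\in V}c_iy_i+\sigma^2y_v^2 .
$$

We have $|\sigma c_i|\le(\sigma^2+\beta)/2$. By the Cauchy–Schwarz inequality,

$$
2\Big|\sigma y_v\sum_{i\in V}c_iy_i\Big|\le\tfrac12\sigma^2y_v^2+2\Big(\sum_{i\in V}c_iy_i\Big)^2\le\tfrac12\sigma^2y_v^2+2\beta Y .
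$$

Thus $q\ge\frac12\sigma^2y_v^2-\frac12(\sigma^2+5\beta)Y$. By induction and the definition of $\tau$, the new form is at least

$$
\mu Y+\tau q\ \ge\ \tfrac12\mu Y+\tfrac12\tau\sigma^2y_v^2\ \ge\ \tfrac12\tau\sigma^2\,(Y+y_v^2),
$$

where the last step uses $\tau\sigma^2\le\mu$. This is (3) for the new $V$ and $\mu$. □

**Proposition 1** *The output of Algorithm 1 has the following properties, where $U:=V\setminus\{1\}$:*

(a) *$V$ is stable, $z_1=1$, and $z_i\ne0$ exactly for $i\in V$;*

(b) *$A-M$ is $G$-sparse and $Mz=0$;*

(c) *$M_{UU}\succ O$ if $U\neq\emptyset$.*

*The algorithm reads and changes only the rows and columns of $A$ indexed by $V$. Apart from copying $A$, it takes $O(n|V|)$ operations.*

*Proof* Part (a) follows from the condition in step 2 and Lemma 1. Steps 3 and 4 change only diagonal and edge entries. Since $z$ is supported on $V$, they subtract exactly $s_j$ from the $j$-th entry of $Az$, for every $j$. This proves (b).

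By (b), $M_{ii}z_i=-\sum_{j\in V\setminus\{i\}}A_{ij}z_j$ for $i\in V$. Therefore

$$
\sum_{i,j\in V}M_{ij}(z_iy_i)(z_jy_j)=-\sum_{i<j,\ i,j\in V}A_{ij}z_iz_j\,(y_i^2+y_j^2-2y_iy_j)=\ell(y).
$$

Every vector supported on $U$ has entries $z_iy_i$ for some $y$ with $y_1=0$. So (3) gives (c).

For the operation count, maintain $Az$ and record, for each vertex, a neighbor in $V$ if there is one. Each pass through step 2 then costs $O(n)$, and so do steps 3 and 4. □

### 3.3 The general construction

We now eliminate the set $V$ by a Schur complement and repeat on the remaining vertices.

---
**Algorithm 2** Compute a minimal element for an arbitrary graph

**Input:** a graph $G$ on $[n]$ and $A\in\mathbb S^n$.
**Output:** a minimal element $B$ of $\mathcal F_G(A)$.

1. Obtain $V,z,M$ from Algorithm 1. Set $U:=V\setminus\{1\}$ and $W:=[n]\setminus V$.
2. Set $P:=M_{\cdot U}M_{UU}^{-1}M_{U\cdot}$, or $P:=O$ if $U=\emptyset$.
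3. If $W=\emptyset$, return $B:=P$.
4. Apply Algorithm 2 to $G[W]$ and $A':=M_{WW}-P_{WW}$, obtaining $B'$.
5. Return $B:=P+(O\oplus B')$, where the two blocks are indexed by $V$ and $W$.

---

**Theorem 1** *For every graph $G$ on $[n]$ and every $A\in\mathbb S^n$, Algorithm 2 returns a minimal element $B$ of $\mathcal F_G(A)$, and $\operatorname{rank}(B)\le n-\chi(G)$. The algorithm is rational and takes $O(n^3)$ operations.*

*Proof* We use induction on $n$. When $W=\emptyset$, the matrices $A'$ and $B'$ are empty and the statements about them are vacuous.

We first show that $B\in\mathcal F_G(A)$. By Proposition 1, $P\succeq O$ and $Pz=M_{\cdot U}M_{UU}^{-1}(Mz)_U=0$. The rows and columns of $M-P$ indexed by $U$ vanish by the definition of $P$. Since $(M-P)z=0$ and $z$ is supported on $U\cup\{1\}$ with $z_1=1$, the first column and row vanish too. Hence $M-P=O\oplus A'$, and

$$
A-B=(A-M)+\big(O\oplus(A'-B')\big).
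$$

Both terms are $G$-sparse. Also $B\succeq O$, because $P\succeq O$ and $B'\succeq O$.

Next we verify (2). Let $D$ be $G$-sparse with $O\preceq D\preceq B$. Since $Bz=Pz=0$ and $V$ is stable,

$$
0=z^TDz=\sum_{i\in V}D_{ii}z_i^2 .
$$

Thus $D_{ii}=0$ for all $i\in V$. As $D\succeq O$, it follows that $D=O\oplus D'$, where $D'\succeq O$ is $G[W]$-sparse.

Given $y'\in\mathbb R^W$, define $y$ by $y_1=0$, $y_U=-M_{UU}^{-1}M_{UW}y'$ and $y_W=y'$. Then $M_{U\cdot}y=0$, so $Py=0$ and

$$
y'^TD'y'=y^TDy\le y^TBy=y'^TB'y' .
$$

Therefore $D'\preceq B'$. Since $B'$ is minimal by induction, $D'=O$, and so $D=O$.

Because $V$ is stable, $\chi(G)\le\chi(G[W])+1$. Hence

$$
\operatorname{rank}(B)\le(|V|-1)+\big(|W|-\chi(G[W])\big)\le n-\chi(G).
$$

Finally, a call takes $O(n^2|V|)$ operations outside its recursive step. The sets $V$ of the successive calls partition $[n]$, so the total is $O(n^3)$. Every step is rational. □

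In particular, $\mathcal F_G(A)$ contains a rational minimal element whenever $A$ is rational.

The step $\tau$ is conservative and can produce large diagonal entries. However, the proof of minimality uses only properties (a)–(c), so other choices are allowed. For example, let $V\ni1$ be a maximal stable set, and suppose the least eigenvalue of $A_{VV}$ is simple and has an eigenvector without zero entries. That eigenvector, scaled so that $z_1=1$, may be used in steps 3 and 4 of Algorithm 1. For a graph with no edges, this gives the eigenvalue shift of [6].

The standard device of delaying updates lowers the exponent.

**Corollary 1** *Let $2<\theta\le3$, and suppose that matrices of order $n$ can be multiplied in $O(n^\theta)$ rational operations. Then Algorithm 2 can be carried out in $O(n^{2+1/(4-\theta)})$ operations. With $\theta=2.38$ [7], this is $O(n^{2.62})$.*

*Proof* Pad the matrices $P$ with zeros to order $n$. The input to each call is a principal submatrix of $A$ minus the sum of the earlier $P$'s, and the final output is the sum of all the $P$'s.

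Store each $P$ as its two factors $M_{\cdot U}$ and $M_{UU}^{-1}M_{U\cdot}$, which have width $|U|$. They can be computed in $O(n|U|^{\theta-1})$ operations, since block inversion [14] of a positive definite matrix needs no pivoting. These costs sum to $O(n^\theta)$. The output is a single product of the concatenated factors, which also costs $O(n^\theta)$.

Let $b:=\lceil n^{1/(4-\theta)}\rceil$. Subtract the pending products from the stored matrix only when their total width $c$ is at least $b$. This costs $O(n^2c^{\theta-2})=O(n^2c\,b^{\theta-3})$, and hence $O(n^3b^{\theta-3})$ overall. By Proposition 1, a call needs only $|V|$ columns of its input. Each can be formed on demand in $O(nb)$ operations, for a total of $O(n^2b)$. All of these bounds are $O(n^{2+1/(4-\theta)})$, because $(\theta-2)(4-\theta)\le1$. □

## 4 Descent from a prescribed matrix

The sweep has a useful feature that Algorithm 2 lacks: its output is $\preceq B^0$, so it retains the bound given by a good starting matrix. We now determine the graphs for which this feature can be kept.

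### 4.1 Chordal patterns

We use two classical facts about a chordal graph $G$.

- The vertices can be numbered, in $O(n^2)$ time, so that each set $N_v:=\{j<v: j\text{ is adjacent to }v\}$ is a clique [13].
- Every $G$-sparse positive semidefinite matrix is a sum of positive semidefinite matrices, each supported on a clique [1].

Call $R\subseteq[n]$ *free* for $B\succeq O$ if the range of $B$ contains no nonzero vector supported on $R$. Subsets of free sets are free. A set that is free for $B$ is also free for every $B'$ with $O\preceq B'\preceq B$, because then $\operatorname{range}(B')\subseteq\operatorname{range}(B)$.

**Lemma 2** *Let $G$ be chordal and $B\in\mathcal F_G(A)$. If every clique is free for $B$, then $B$ is minimal.*

*Proof* Suppose $D\neq O$ violates (2). By [1], there is a nonzero $D'$, supported on a clique, with $O\preceq D'\preceq D\preceq B$. A nonzero column of $D'$ lies in the range of $B$, so that clique is not free. □

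Treating each of up to $n$ cliques from scratch would cost $O(n^4)$. We avoid this by pivoting. Call $R$ a *cobasis* of $B\succeq O$ if $T:=[n]\setminus R$ satisfies $B_{TT}\succ O$ and $|T|=\operatorname{rank}(B)$. In that case $B=B_{\cdot T}B_{TT}^{-1}B_{T\cdot}$. Every vector in the range has the form $B_{\cdot T}y$, and it vanishes on $T$ only if $y=0$. So a cobasis is free.

The next two algorithms maintain a matrix $B$, a cobasis $R$ with complement $T$, and the inverse $B_{TT}^{-1}$.

---
**Algorithm 3** Insert$(w,S)$, where $w\in[n]$ and $S\subseteq R$

1. If $w\in R$, stop. Otherwise set $t:=B_{TT}^{-1}e_w$ and $u:=B_{\cdot T}\,t$.
2. If $u_j\ne0$ for some $j\in R\setminus S$, set $R:=(R\setminus\{j\})\cup\{w\}$.
3. Otherwise, set $B:=B-uu^T/t_w$ and $R:=R\cup\{w\}$.

---

**Lemma 3** *After* Insert$(w,S)$, *we have $B\succeq O$, and $R$ is a cobasis containing $S\cup\{w\}$. At most one index has left $R$. The matrix $B$ has decreased by a positive semidefinite matrix supported on $S\cup\{w\}$, and it is unchanged if $S\cup\{w\}$ was free. The call takes $O(n^2)$ operations.*

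*Proof* Assume $w\in T$, and put $T':=T\setminus\{w\}$. Then $t_w>0$ and $u_T=e_w$. The block inversion formula

$$
B_{TT}^{-1}=\big(B_{T'T'}^{-1}\oplus0\big)+tt^T/t_w \tag{4}
$$

gives

$$
B=B_{\cdot T'}B_{T'T'}^{-1}B_{T'\cdot}+uu^T/t_w. \tag{5}
$$

In step 2, (5) shows that the Schur complement of $B_{T'T'}$ in the principal submatrix on $T'\cup\{j\}$ is $u_j^2/t_w>0$. So the new $R$ is a cobasis.

In step 3, the new $B$ is the first term of (5). It is positive semidefinite, has rank $|T'|$, and has the same block $B_{T'T'}$. So the new $R$ is again a cobasis. Here $u$ is a nonzero vector in the range of the old $B$ and is supported on $S\cup\{w\}$. Thus step 3 cannot occur if that set is free.

Formula (4), and its analogue for adding an index, update the inverse in $O(n^2)$ operations. □

Number the vertices as above. If $N_c\ne\emptyset$, call $v:=\max N_c$ the *parent* of $c$. This defines a forest. Since $N_c$ is a clique, $N_c\subseteq N_v\cup\{v\}$.

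---
**Algorithm 4** Compute a minimal element below $B^0$ for a chordal graph

**Input:** a chordal graph $G$ and $B^0\in\mathcal F_G(A)$.
**Output:** a minimal element $B\preceq B^0$ of $\mathcal F_G(A)$.

Set $B:=B^0$, and find $R$ and $B_{TT}^{-1}$ by symmetric Gaussian elimination. Call Visit$(v)$ for each root $v$ of the forest, and return $B$. The procedure Visit$(v)$ is:

1. Record $R_0:=R$ and call Insert$(v,N_v)$.
2. Call Visit$(c)$ for each child $c$ of $v$.
3. If step 1 removed an index $j$ from $R$, call Insert$(j,R_0\setminus\{j\})$.

---

**Proposition 2** *Algorithm 4 is rational and returns a minimal element $B\preceq B^0$ of $\mathcal F_G(A)$ in $O(n^3)$ operations.*

*Proof* We show by induction from the leaves that, if $N_v\subseteq R$ when Visit$(v)$ begins, then all its calls to Insert are valid and $R\supseteq R_0$ when it ends.

Let $R_1$ be the cobasis after step 1. It contains $N_v\cup\{v\}$, and hence $N_c$ for every child $c$. By induction, $R\supseteq R_1$ before and after each visit in step 2. If step 1 removed no index, then $R_1\supseteq R_0$ and we are done. Otherwise $R_1\supseteq R_0\setminus\{j\}$, so step 3 is valid and restores $R\supseteq R_0$. Since $R_0$ was free for an earlier and larger matrix, it is still free, and step 3 does not change $B$.

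The hypothesis $N_v\subseteq R$ holds at the roots, where $N_v=\emptyset$. Therefore $B$ changes only in step 1, where it loses a positive semidefinite matrix supported on the clique $N_v\cup\{v\}$. It follows that $B\in\mathcal F_G(A)$ and $B\preceq B^0$ throughout.

Each set $N_v\cup\{v\}$ lies in a cobasis at some time, so it is free for the final $B$. Every clique lies in such a set, namely the one for its last vertex. By Lemma 2, $B$ is minimal. The initialization costs $O(n^3)$, and there are at most $2n$ calls to Insert. □

For disjoint blocks, Proposition 2 gives both guarantees of [6], minimality and $B\preceq B^0$, in $O(n^3)$ operations whatever the number of blocks.

### 4.2 Nonchordal patterns

The next proof uses the well-known stress matrix of a cycle stretched along a line; see [4] for background on such matrices.

**Proposition 3** *If $G$ is not chordal, there is a rational $B^0\succeq O$ such that $\mathcal F_G(B^0)$ has exactly one minimal element $\preceq B^0$, and this element has an irrational entry. A sweep over any cliques of $G$ leaves $B^0$ unchanged.*

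*Proof* Let $1,\dots,k$ be an induced cycle with $k\ge4$. For $y\in\mathbb R^n$, define $\delta\in\mathbb R^{k-1}$ by $\delta_i:=y_{i+1}-y_i$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{k-1}$ onto the vectors whose entries sum to zero. The vectors $a:=e_1-e_2$ and $b:=2(e_2-e_3)$ lie in its range. Define rational symmetric matrices $D$ and $B^0$ by

$$
y^TDy=\delta^T\Pi\delta=\sum_{i=1}^{k-1}\delta_i^2-\frac{(y_k-y_1)^2}{k-1},\qquad
y^TB^0y=\delta^T(9\Pi-aa^T-bb^T)\delta .
$$

Then $D$ is positive semidefinite and $G$-sparse. The nonzero eigenvalues of $aa^T+bb^T$ are those of the Gram matrix $\begin{pmatrix}2&-2\\-2&8\end{pmatrix}$, namely $5\pm\sqrt{13}$. Since $\delta$ ranges over all of $\mathbb R^{k-1}$,

$$
B^0-sD\succeq O\quad\Longleftrightarrow\quad s\le s^*:=4-\sqrt{13}.
$$

Note that $s^*>0$, so $B^0\succeq O$.

Let $D'$ be $G$-sparse with $O\preceq D'\preceq B^0$. Then $D'$ annihilates the null vectors of $B^0$. These include $e_j$ for $j>k$ and $\sum_{i\le k}e_i$. As the cycle is induced, it follows that

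$$
y^TD'y=\sum_{i=1}^{k-1}\gamma_i\delta_i^2+\gamma_0(y_k-y_1)^2
$$

for some scalars $\gamma_i$. Another null vector is $\sum_{i\le k}i\,e_i$. Applying rows $2,\dots,k-1$ of $D'$ to it gives $\gamma_1=\dots=\gamma_{k-1}$, and applying row 1 gives $\gamma_1+(k-1)\gamma_0=0$. Hence $D'=\gamma_1D$.

The members of $\mathcal F_G(B^0)$ below $B^0$ are therefore the matrices $B^0-sD$ with $0\le s\le s^*$. Only $B^0-s^*D$ is minimal, and its $(2,2)$ entry is irrational because $D_{22}=2$. Finally, $D_{11}$ and $D_{33}$ are positive while 1 and 3 are nonadjacent. So no nonzero multiple of $D$ is supported on a clique, and the sweep cannot move. □

**Theorem 2** *For a graph $G$ on $[n]$, the following are equivalent:*

(i) *$G$ is chordal;*

(ii) *some rational algorithm computes, for every $A$ and every $B^0\in\mathcal F_G(A)$, a minimal element $B\preceq B^0$;*

(iii) *for every $A$ and every $B^0\in\mathcal F_G(A)$, the sweep over the maximal cliques of $G$ ends at a minimal element.*

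*When these hold, $O(n^3)$ operations suffice in* (ii), *and the order of the cliques in* (iii) *is arbitrary.*

*Proof* Proposition 2 shows that (i) implies (ii), with the stated operation count.

In the sweep, $C_k$ is free for $B^k$. Otherwise, some nonzero $u\in\operatorname{range}(B^k)$ is supported on $C_k$. Then $B^k-\varepsilon uu^T\succeq O$ for small $\varepsilon>0$, contradicting the choice of $B^k$. Later steps only lower the matrix, so all cliques are free at the end. Thus (i) implies (iii) by Lemma 2.

If $G$ is not chordal, Proposition 3 with $A=B^0$ contradicts both (ii) and (iii). □

### 4.3 Recognizing minimal elements

Irrationality is not the only obstacle to descent. Any exact method that finds a minimal $B\preceq B^0$ also decides whether $B^0$ is minimal. We compare this decision with the homogeneous SDP feasibility problem: given rational $Y_1,\dots,Y_p\in\mathbb S^d$ with $p\geq1$, decide whether

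$$
X\succeq O,\qquad X\ne O,\qquad Y_l\bullet X=0\quad(l=1,\dots,p) \tag{6}
$$

has a solution. To our knowledge, no polynomial-time exact algorithm for (6) is known.

**Proposition 4** *From an instance of* (6), *one can construct in polynomial time a graph $G$ and a rational $B\succeq O$ such that* (6) *has a solution if and only if $B$ is not minimal in $\mathcal F_G(B)$.*

*Proof* The matrices $ww^T$, for $w=e_a$ and $w=e_a+e_b$ with $a<b$, form a basis of $\mathbb S^d$. Expand $Y_l=\sum_{j\in J_l}\lambda_jw_jw_j^T$ in this basis, using disjoint index sets $J_l$ with union $J$. Work in $\mathbb R^d\times\mathbb R^J$, and let $f_j$ be the coordinate vectors of the second factor. List the following pairs of vectors:

1. $(e_a,f_j)$ for all $a,j$, and $(f_j,f_{j'})$ for all $j\ne j'$;
2. $(f_j+w_j,\ f_j-|\lambda_j|w_j)$ for all $j$;
3. $\big(\sum_{j\in J_l}f_j,\ \sum_{j\in J_l}\operatorname{sign}(\lambda_j)f_j\big)$ for all $l$.

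Consider the equations $g^TZh=0$ on a symmetric matrix $Z$, one for each pair $(g,h)$. The first family says that $Z=X\oplus\operatorname{Diag}(\xi)$ for some $X$ and $\xi$. The second then says that $\xi_j=|\lambda_j|\,w_j^TXw_j$, and the third that $Y_l\bullet X=0$. So these equations have a nonzero solution $Z\succeq O$ if and only if (6) has a solution.

Let rows $2i-1$ and $2i$ of a matrix $L$ be the vectors of the $i$-th pair. Then $L$ has full column rank. Put $B:=LL^T$, and let $G$ be the graph whose only nonadjacent pairs are $\{2i-1,2i\}$. Up to positive scaling, the nonzero matrices $D$ with $O\preceq D\preceq B$ are exactly the matrices $LZL^T$ with $O\ne Z\succeq O$. Such a matrix is $G$-sparse if and only if $Z$ satisfies the equations above. The result follows from (2). □

## 5 Conclusions

We have shown that a minimal splitting can be computed exactly, in $O(n^3)$ arithmetic operations, for every symmetric sparsity pattern that contains the diagonal. Neither disjoint blocks, as in [6], nor chordality is needed. Chordality is instead the exact condition under which a rational algorithm can always reach a minimal element below a prescribed feasible matrix.

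Two questions remain open. The repeated Schur complements in Algorithm 2 may produce long numbers, and we do not know whether a rational minimal element of polynomial bit length exists for every graph and every rational $A$. We also do not know whether the freedom in choosing $V$ and $z$ can be used to guarantee the quality of the resulting bound when the pattern is not chordal.
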